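# A Short Proof of Linear-Time Private Hypothesis Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Asi and Chen (2026) showed that one of $m$ known distributions can be identified under pure differential privacy with near-optimal sample complexity, in time linear in $m$. We give a simpler, self-contained proof. We write the score of the exponential mechanism as a formula that mentions no search procedure, which makes privacy immediate. We then bound the error by an inequality that holds on every dataset, so the statistical analysis reduces to one expectation. The same approach replaces the multi-round algorithm behind their agnostic theorem by a single call to the exponential mechanism. This removes the trade-off between samples and time in that theorem.

## 1. Introduction

In hypothesis selection, a learner knows distributions $H_1,\dots,H_m$, sees $n$ samples, and must name the distribution that produced them. When the samples describe individuals, the answer should also be differentially private.

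For $m=2$, Canonne et al. (2019) showed that a clamped likelihood ratio gives an optimal private test. For larger $m$, Bun et al. (2021), Aden-Ali et al. (2021) and Asi et al. (2024) compare all pairs of hypotheses and apply the exponential mechanism, in time $O(m^2n)$. Aliakbarpour et al. (2025) reach nearly linear time at the price of more samples. The main theorem of Asi and Chen (2026, Theorem 4.1) removes this price. It achieves time $O(mn)$ with $O(\log(m/\beta)/\Delta_\varepsilon)$ samples, where $\beta$ is the failure probability and $\Delta_\varepsilon$ measures the separation of the hypotheses.

Their algorithm finds a candidate by a non-private scan and builds a score around that candidate. To prove privacy, they compare the scans on two neighboring datasets and argue by contradiction when the candidates differ. To prove utility, they show that the true hypothesis wins all its comparisons by a large margin with high probability. This uses Bernstein's inequality, which in turn needs a variance bound for the clamped likelihood ratio.

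We show that both the comparison of scans and the margin event can be dropped.

*Table 1. What each proof uses.*

| Step | Asi and Chen (2026) | This work |
|---|---|---|
| Privacy, main theorem | Case analysis of two executions | Maxima and minima preserve sensitivity |
| Utility, main theorem | Bernstein's inequality, margin event, accuracy theorem for the exponential mechanism | The identity $\gamma^+-(-\gamma)^+=\gamma$ and a one-sample expectation |
| Agnostic theorem | Rounds of AboveThreshold and BelowThreshold, an eight-case sensitivity lemma, composition, five lemmas of Asi et al. (2024) | One exponential mechanism and Hoeffding's inequality |

### 1.1. Our results

**A simpler proof of the main theorem.** We prove that $16(1+\varepsilon)\log(m^2/\beta)/\Delta_\varepsilon$ samples suffice, in worst-case time $O(mn)$ (Theorem 4.1). For $\varepsilon=O(1)$ this is the theorem of Asi and Chen. That restriction is implicit in their statement, because the factor $1+\varepsilon$ is necessary (Proposition 4.4).

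Let $W(i,j)$ be the margin by which $i$ beats $j$. We use the score
$$s_i=\Big(\min_{j\ne i}W(i,j)\Big)^+ .$$
Its sensitivity is at most that of $W$. It is also cheap to compute, since every comparison shows that one of the two hypotheses has score zero. Finally, truncating at zero costs nothing in the error bound: on every dataset, the error probability is at most $m-1$ times the largest clamped likelihood ratio against the truth, suitably centered and scaled. We take the expectation of this bound, as in the classical analysis of maximum likelihood.

Up to scaling, the comparisons and the output distribution are those of Asi and Chen. Our contribution here is the proof. It consists of Theorem 3.1, Lemma 4.2 and the paragraph that combines them.

**The agnostic setting.** When the samples come from an arbitrary $P$, a second formula of the same kind finds a hypothesis within total variation distance $27\min_i\|P-H_i\|_{\rm TV}+\alpha$ of $P$. It uses $O\big(\log(m/\beta)(\alpha^{-2}+(\alpha\varepsilon)^{-1})\big)$ samples and expected time $O(nm\log m)$ (Theorem 4.3). This implies Theorem 4.2 of Asi and Chen for all values of their round parameter at once. The main theorem does not depend on this part.

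### 1.2. Other related work

The untruncated score $\min_{j\ne i}W(i,j)$ is the maximin rule from voting, and is the score used by Asi et al. (2024). Hillebrand et al. (2026) privatize that rule through the gap between the two best scores, again with a case analysis on whether the winner changes. Finding an undefeated player by successive elimination is folklore, and Lemma 4.2 is a standard type of Chernoff calculation.

In the agnostic part, the idea of testing candidates against a random set of opponents comes from Aliakbarpour et al. (2025) and Asi and Chen (2026). Players that reach all others by short paths, called kings, are used for selection with unreliable comparisons by Ajtai et al. (2015). Acharya et al. (2018) apply such selection to the Scheffé tests of Devroye and Lugosi (2001).

Our factor 27 is worse than the optimal factor 3, which Aliakbarpour et al. (2025) attain with more samples. Without privacy, optimal factors and sample complexity are now attainable in nearly linear time (Aamand et al., 2026; Kale et al., 2026).

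## 2. Problem Setting

**Private hypothesis selection.** Let $\mathcal H=\{H_1,\dots,H_m\}$, with $m\ge2$, be a public set of distributions. We identify distributions with their densities under a common measure. In the *simple* problem, $x_1,\dots,x_n$ are drawn independently from an unknown $H_{i^*}\in\mathcal H$, and we must output $i^*$ with probability at least $1-\beta$.

**Definition 2.1** (Dwork et al., 2006). Two datasets of the same size are *neighbors* if they differ in at most one point. An algorithm is *$\varepsilon$-DP* if passing to a neighbor changes the probability of every output event by a factor of at most $e^\varepsilon$. The *sensitivity* of a real function of the data is its largest change between neighbors.

**Definition 2.2** (Asi et al., 2024). Let $f_{P,Q}$ be $\log(P/Q)$ clamped to $[-\varepsilon,\varepsilon]$, with value $0$ where $P=Q=0$. Set
$$D_\varepsilon(P,Q)=\int(P-Q)f_{P,Q},\qquad \Delta_\varepsilon=\min_{i\ne j}D_\varepsilon(H_i,H_j).$$

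**Cost model.** Real arithmetic, random draws and density evaluations take unit time. The mean of a pairwise test statistic under either of its two hypotheses is a public constant, available at unit cost. Comparing two hypotheses therefore takes time $O(n)$. This is the accounting of Asi and Chen, and Theorem 4.1 uses exactly the constants that they use.

**Notation.** We write $y^+=\max\{y,0\}$ and $[m]=\{1,\dots,m\}$. Logarithms are natural.

## 3. Private Tournaments

A *tournament* on the players $[m]$ is a data-dependent real matrix $W$ with two properties:

1. $W(i,j)=-W(j,i)$ for all $i,j$. In particular, $W(i,i)=0$.
2. Every entry has sensitivity at most $\varepsilon/2$.

We read $W(i,j)$ as the margin by which $i$ beats $j$, and we count the entries that an algorithm queries. A matrix $M$ in the notation of Asi and Chen corresponds to $W(i,j)=\frac\varepsilon2M(j,i)$.

Both algorithms below output $i$ with probability proportional to $e^{s_i}$, for scores built from the entries of $W$ by maxima and minima. Every such algorithm is $\varepsilon$-DP by the usual argument for the exponential mechanism, which we recall in Lemma A.1.

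### 3.1. Truncated Maximin Algorithm

> **Algorithm 1** (Truncated Maximin).
> Output $i\in[m]$ with probability proportional to $e^{s_i}$, where $s_i=\big(\min_{j\neq i}W(i,j)\big)^+$.

**Theorem 3.1.** *Algorithm 1 has the following guarantees on every tournament.*

- *Privacy: It is $\varepsilon$-DP.*
- *Utility: For every player $a$,*
$$\Pr[\text{output}\ne a]\le(m-1)\max_{j\ne a}e^{W(j,a)}.\tag{1}$$
- *Efficiency: It needs at most $2(m-1)$ queries and $O(m)$ further operations.*

*Proof.* *Privacy:* Each score is built from entries of $W$ and the constant $0$ by a minimum and a maximum, so Lemma A.1 applies.

*Utility:* Let $\gamma=\min_{j\ne a}W(a,j)$, which may have either sign. Then $s_a=\gamma^+$, while $s_i\le W(i,a)^+\le(-\gamma)^+$ for $i\ne a$. So each $i\ne a$ is output with probability at most
$$e^{s_i-s_a}\le e^{(-\gamma)^+-\gamma^+}=e^{-\gamma}=\max_{j\ne a}e^{W(j,a)}.$$

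*Efficiency:* Query $W(i,j)$ for any two players whose scores are still unknown. One of $W(i,j)$ and $W(j,i)$ is nonpositive, so we learn that one of the two scores is $0$. After $m-1$ queries a single score remains, and $m-1$ more queries determine it. ∎

If $a$ beats everyone else by at least $\log(m/\beta)$, then (1) is at most $\beta$. This recovers Theorem 3.1 of Asi and Chen with the same constant.

### 3.2. Last Streak Algorithm

This subsection is needed only for the agnostic setting, where there may be no undefeated player. We look instead for a player that reaches every other in three steps, none of which is a heavy loss.

Line up the players, and let each of them face opponents $1,2,\dots$ until it first fails to win. Let $t$ be the opponent that ends the longest streak, and let $c$ be the owner of that streak. The streak of any player $a$ is ended by some $b\le t$. Either $b=t$ or $c$ has beaten $b$, so $t$ reaches $a$ directly or along $t\to c\to b\to a$. In a random order, most streaks are short.

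Algorithm 2 writes this rule with maxima and minima. The number $q_t$ measures how clearly $t$ ends a streak, and $s_t$ measures how clearly it is the last player to do so.

> **Algorithm 2** (Last Streak). *Parameter:* $\tau>0$.
>
> 1. Renumber the players uniformly at random.
> 2. For $t\in[m]$, let
> $$q_t=\max_{c\in[m]}\Big(\min\{W(c,1),\dots,W(c,t-1),\ 4\tau+W(t,c)\}\Big)^+,$$
> $$s_t=\min\{q_t,\ 2\tau-q_{t+1},\dots,2\tau-q_m\}.$$
> 3. Output the player numbered $t$ with probability proportional to $e^{s_t}$.

**Theorem 3.2.** *Algorithm 2 has the following guarantees on every tournament.*

- *Privacy: It is $\varepsilon$-DP.*
- *Utility: With probability at least $1-me^{-\tau}$, the output $t$ has this property: for every player $a$ there are players $b,c$, with repetitions allowed, such that*
$$\min\{W(t,c),\ W(c,b),\ W(b,a)\}\ge-4\tau.$$
- *Efficiency: It needs $O(m\log m)$ queries and operations in expectation.*

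*Proof.* *Privacy:* The numbering is independent of the data, and Lemma A.1 applies for each fixed numbering.

*Utility:* Fix the numbering. For a player $a$, let $b(a)$ be the first index $b$ with $W(a,b)<2\tau$. It exists because $W(a,a)=0$. Taking $c=a$ in the definition of $q$ gives
$$q_{b(a)}\ge2\tau.\tag{2}$$
In particular there is a last index $u$ with $q_u\ge\tau$, and it has $s_u\ge\tau$. Each player with nonpositive score is therefore output with probability at most $e^{-\tau}$. So the output $t$ has $s_t>0$ with probability at least $1-me^{-\tau}$.

Suppose that $s_t>0$. Fix $a$ and let $b=b(a)$, so that $W(b,a)>-2\tau$. All of $q_{t+1},\dots,q_m$ are below $2\tau$, so (2) gives $b\le t$. If $b=t$, take $c=t$. If $b<t$, then $q_t>0$ supplies a player $c$ with $W(c,b)>0$ and $W(t,c)>-4\tau$.

*Efficiency:* Read each row $c$ up to its first nonpositive entry, at position $L_c$. The term of $c$ in $q_t$ is zero for $t>L_c$. For $t\le L_c$ it is obtained from the entries already read, using a running minimum and $W(t,c)=-W(c,t)$. A backward pass then gives all the $s_t$. The total cost is $O(\sum_cL_c)$.

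If a player's row has $k$ nonpositive entries, the first of them has expected position $(m+1)/(k+1)$ in a random order. Sort these counts as $k_1\le\dots\le k_m$. The $r$ players with the smallest counts span an antisymmetric $r\times r$ submatrix, at least half of whose entries are nonpositive. Hence $rk_r\ge r^2/2$, and
$$\mathbb E\sum_cL_c\le\sum_{r=1}^m\frac{m+1}{r/2+1}=O(m\log m).\qquad∎$$

## 4. From Private Tournaments to Hypothesis Selection

We now prove the main theorem.

**Theorem 4.1.** *For all $\varepsilon>0$ and $\beta\in(0,1)$, there is an $\varepsilon$-DP algorithm for simple hypothesis selection that runs in worst-case time $O(mn)$ and errs with probability at most $\beta$ whenever*
$$n\ge\frac{16(1+\varepsilon)\log(m^2/\beta)}{\Delta_\varepsilon}.$$

The only statistical fact we need concerns a single sample. Put $\lambda=\frac1{4(1+\varepsilon)}$.

**Lemma 4.2.** *Let $f=f_{P,Q}$, $D=D_\varepsilon(P,Q)$ and $\mu=\frac12(\mathbb E_Pf+\mathbb E_Qf)$. Then $\mathbb E_Q\,e^{\lambda(f-\mu)}\le e^{-\lambda D/4}$.*

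*Proof.* At every point, $f$ has the sign of $P-Q$, and $\min\{P,Q\}\le e^{-|f|}\max\{P,Q\}$. Since $e^{|f|}\ge1+|f|$ and $|f|\le\varepsilon$,
$$|P-Q|\ge Q\,(1-e^{-|f|})\ge\frac{Q|f|}{1+|f|}\ge4\lambda Q|f|.$$
As $|\lambda f|\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$, it follows that
$$Qe^{\lambda f}\le Q+\lambda Qf+\tfrac\lambda4(P-Q)f.$$
Integrate, and use $\mathbb E_Qf=\mu-D/2$. This gives $\mathbb E_Qe^{\lambda f}\le1+\lambda(\mu-D/4)\le e^{\lambda\mu-\lambda D/4}$. ∎

*Proof of Theorem 4.1.* Let $f_{ij}$ and $\mu_{ij}$ be the $f$ and $\mu$ of Lemma 4.2 for $(P,Q)=(H_i,H_j)$. Run Algorithm 1 on
$$W(i,j)=\lambda\sum_{k=1}^n\big(f_{ij}(x_k)-\mu_{ij}\big).$$
This matrix is antisymmetric. Each entry has sensitivity at most $2\lambda\varepsilon\le\varepsilon/2$ and takes time $O(n)$ to compute. Theorem 3.1 therefore gives privacy and the running time.

For the error, apply (1) with $a=i^*$, bound the maximum by the sum, and average over the samples. By independence and Lemma 4.2,
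$$\Pr[\text{output}\ne i^*]\le(m-1)\sum_{j\ne i^*}\mathbb E\,e^{W(j,i^*)}\le m^2e^{-n\lambda\Delta_\varepsilon/4}\le\beta.\qquad∎$$

### 4.1. The Agnostic Setting

Now let the samples come from an arbitrary distribution $P$, and write $d_i=\|P-H_i\|_{\rm TV}$.

**Theorem 4.3.** *For all $\varepsilon,\alpha>0$ and $\beta\in(0,1)$, there is an $\varepsilon$-DP algorithm that uses*
$$n=O\!\left(\frac{\log(m/\beta)}{\alpha^2}+\frac{\log(m/\beta)}{\alpha\varepsilon}\right)$$
*samples, runs in expected time $O(nm\log m)$ on every dataset, and with probability at least $1-\beta$ outputs $t$ with $d_t\le27\min_id_i+\alpha$.*

*Proof.* We use the Scheffé statistic $g_{ij}=\frac12\operatorname{sign}(H_i-H_j)$, centered at
$$\nu_{ij}=\tfrac12\big(\mathbb E_{H_i}g_{ij}+\mathbb E_{H_j}g_{ij}\big)=\mathbb E_{H_j}g_{ij}+\tfrac12\|H_i-H_j\|_{\rm TV}.$$
Since $g_{ij}=-g_{ji}$ takes values in $[-\frac12,\frac12]$, the matrix
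$$W(i,j)=\frac\varepsilon2\sum_{k=1}^n\big(g_{ij}(x_k)-\nu_{ij}\big)$$
is a tournament. Run Algorithm 2 on it with $\tau=\log(2m/\beta)$. Privacy and the running time follow from Theorem 3.2.

Let $\sigma=\alpha/52$, and take
$$n\ge\max\left\{\frac{\log(2m^2/\beta)}{2\sigma^2},\ \frac{8\tau}{\varepsilon\sigma}\right\}.$$
By Hoeffding's inequality (Lemma A.2) and a union bound, with probability at least $1-\beta/2$ the empirical mean of every $g_{ij}$ is at most $\mathbb E_Pg_{ij}+\sigma$. Also $\mathbb E_Pg_{ij}\le\mathbb E_{H_j}g_{ij}+d_j$. On this event, for all $i,j$,
$$\frac{2}{\varepsilon n}W(i,j)\le d_j+\sigma-\tfrac12\|H_i-H_j\|_{\rm TV}.$$

If $W(i,j)\ge-4\tau$, the left side is at least $-\sigma$. Then $\|H_i-H_j\|_{\rm TV}\le2d_j+4\sigma$, and the triangle inequality gives
$$d_i\le3d_j+4\sigma.\tag{3}$$
Let $a$ minimize $d_a$. With probability at least $1-\beta/2$, Theorem 3.2 provides three such steps from the output $t$ to $a$. Applying (3) to each gives $d_t\le27d_a+52\sigma=27d_a+\alpha$. ∎

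Theorem 4.2 of Asi and Chen assumes $\min_id_i\le\eta$ and $\varepsilon=O(\eta)$. For each $T\ge1$, it obtains $D_\varepsilon(P,H_t)=O(\varepsilon\eta)$ from $O(T^2\log(Tm/\beta)/(\varepsilon\eta))$ samples in expected time $O(Tnm^{1+1/(T+1)}\log m)$.

To recover it, take $\alpha=\eta$ above. The sample size is then $O(\log(m/\beta)/(\varepsilon\eta))$, and
$$D_\varepsilon(P,H_t)\le\varepsilon\int|P-H_t|=2\varepsilon d_t\le56\,\varepsilon\eta.$$
Up to constants, our sample size and running time are no larger than theirs for any $T$.

### 4.2. Lower Bound

The factor $1+\varepsilon$ in Theorem 4.1 cannot be replaced by an absolute constant.

**Proposition 4.4.** *Let $p\in(0,1)$, $H_1=\mathrm{Ber}(0)$ and $H_2=\mathrm{Ber}(p)$. Any algorithm, private or not, that errs with probability at most $1/4$ under both hypotheses needs $n\ge\varepsilon/(2\Delta_\varepsilon)$ samples.*

*Proof.* Such an algorithm requires $\frac12\le\|H_1^{\otimes n}-H_2^{\otimes n}\|_{\rm TV}\le np$. The point $1$ contributes $p\varepsilon$ to $\Delta_\varepsilon$, and the point $0$ contributes a nonnegative amount. Hence $p\le\Delta_\varepsilon/\varepsilon$. ∎

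## A. Standard Facts

**Lemma A.1** (Exponential mechanism; McSherry and Talwar, 2007). *Let $W$ be a tournament. Suppose that each $s_i$ is obtained from entries of $W$ and constants by a fixed formula using maxima, minima, negation and the addition of constants. Then sampling $i$ with probability proportional to $e^{s_i}$ is $\varepsilon$-DP.*

*Proof.* If the arguments of any of these operations move by at most $\varepsilon/2$, so does its value. Hence each $s_i$ has sensitivity at most $\varepsilon/2$. The numerator and denominator of $e^{s_i}/\sum_je^{s_j}$ therefore each change by a factor of at most $e^{\varepsilon/2}$ between neighbors. ∎

The next fact is used only for the Scheffé statistic in Theorem 4.3. The centered clamped statistic in Theorem 4.1, which goes back to McMillan et al. (2022) and Asi et al. (2024), needs only Lemma 4.2.

**Lemma A.2** (Hoeffding, 1963). *The average of $n$ independent random variables with values in an interval of length $1$ exceeds its expectation by more than $\sigma>0$ with probability at most $e^{-2n\sigma^2}$.*
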